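\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite,enumitem}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\MMSE}{\mathrm{MMSE}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\KL}{KL}

\begin{document}

\title{A Closed Form for the MMSE of Sensitive Features and the Optimal Sample Size for Certifying It}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Features $X\in\R^d$ are released with Gaussian noise of variance $\sigma^2$, and a red team must bound the minimum mean-squared error (MMSE) of inferring a sensitive attribute $S$ from the release. We assume only that each class-conditional law of $X$ has Poincar\'e constant at most $K^2$. For every fixed $k$ and all $\sigma^2\gg K^2d^{1/(k+1)}$, we show that the MMSE equals, up to a vanishing error, that of a Gaussian mixture whose centers list the first $k$ cumulants of the classes. For binary $S$ this is a scalar Gaussian channel with an explicit signal-to-noise ratio. We also show that the worst-case approximation error of logistic models of degree $k$ has exact order $\min\{1,d(K/\sigma)^{2k+2}\}$. We then determine the sample complexity of adversarial evaluation. When $d^{1/(k+1)}\ll\sigma^2/K^2\ll d^{1/k}$, certifying the MMSE takes $\Theta(d^{k/2})$ noisy samples, while learning a near-optimal attack takes $\Theta(d^k)$. The optimal certificate trains no predictor and runs in time quadratic in the sample size.
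\end{abstract}

\section{Introduction}
\IEEEPARstart{A}{} lower bound on the minimum mean-squared error (MMSE) of a sensitive attribute $S$ given a data release is a guarantee against every adversary. Such bounds are hard to extract from data. The test error of a trained predictor bounds the MMSE from above, and a failed attack does not exclude a better one.

Suppose that a hospital publishes patient embeddings $X\in\R^d$ in the form $X^\sigma=X+\sigma Z$, where $Z$ is standard Gaussian. It hands examples of $(X^\sigma,S)$ to a red team and asks how well a diagnosis $S$ can be inferred. Welfert, Stromberg, Diaz, and Sankar \cite{wsds} proposed that the team fit a model from a class $\mathcal H$ and report
\begin{equation}
\MMSE(S|X^\sigma)\ge \mathrm{MSE}_{\rm train}(\hat h_{\mathcal H})-\epsilon_C-\epsilon_A,\label{eq:source}
\end{equation}
where $\epsilon_C$ is a concentration term and $\epsilon_A$ is the approximation error of $\mathcal H$. For linear logistic models they bounded $\epsilon_A$ under several parametric distributions. In general $\epsilon_A$ depends on the unknown distribution, and a class rich enough to make it negligible overfits. They leave open how to obtain tight, computable bounds from limited data.

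We solve this problem for a nonparametric family of populations, when the noise variance grows as any power of the dimension, however small. The family consists of all class-conditional laws that satisfy a Poincar\'e inequality with constant $K^2$. For binary $S$ our bounds have the form
\begin{equation}
\MMSE(S|X^\sigma)\ge\Phi_p(\hat D_k^2)-\epsilon,\label{eq:form}
\end{equation}
where $\Phi_p$ is the MMSE curve of a scalar Gaussian channel and $\hat D_k^2$ is a U-statistic. The reverse inequality holds with $+\epsilon$. Our contributions are as follows.

\begin{enumerate}[leftmargin=*]
\item We give a closed form for the MMSE. Once $\sigma^2\gg K^2d^{1/(k+1)}$, it is that of a Gaussian mixture centered at the cumulants of order at most $k$ (Theorem~\ref{thm:formula}).
\item We construct a certificate \eqref{eq:form} from $O(d^{k/2})$ samples (Theorem~\ref{thm:est}). We prove that every valid certificate needs this many when $\sigma^2\ll K^2d^{1/k}$ (Theorem~\ref{thm:conv}).
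\item We determine the worst-case order of $\epsilon_A$ for logistic models of every degree (Theorem~\ref{thm:approx}). For linear models it is $\min\{1,dK^4/\sigma^4\}$, whatever the class means.
\item We show that a near-optimal attack takes $\Theta(d^k)$ samples in the same range (Theorem~\ref{thm:attack}). The optimal attack can therefore be evaluated with the square root of the data needed to learn it.
\end{enumerate}

A proof sketch follows each result, and the appendices contain complete proofs.

\subsection{Related Work}
Bounds of the type \eqref{eq:source} originate with Diaz \emph{et al.} \cite{dks}, who control $\epsilon_A$ through the Barron constant and evaluate it for scalar features. Alghamdi and Calmon \cite{ac} study polynomial approximation of the conditional mean in scalar Gaussian channels. Bizeul and Klartag \cite{bk} study polynomial regression under log-concave measures. Poincar\'e inequalities are used in \cite{zdc,ko} to bound the MMSE of $X$ itself. Some restriction on the population is needed for results like ours: see \cite{mlb} for the limits of distribution-free lower bounds on risk, and \cite{ggnp} for the exponential cost of estimating the entropy of a Gaussian convolution.

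The closest precedents for Theorem~\ref{thm:formula} compare divergences between Gaussian mixtures with differences of moment tensors \cite{bnr,dwyz}. They concern signals of norm $O(\sigma)$. In our setting $|X-\E X|^2/\sigma^2$ may be of order $d^{0.99}$.

Kong and Valiant \cite{kv} showed that the accuracy of the best linear predictor can be estimated from $O(\sqrt d)$ samples in isotropic models. Our results give a square-root saving for the best of all predictors. The first two terms of our statistic are versions of the two-sample statistics of \cite{cq,lc}, and for Gaussian data the testing thresholds $\sqrt d$ and $d$ for means and covariances are known \cite{is,cm}.

The proofs borrow several techniques. These are iterated Poincar\'e inequalities \cite{aw}, score matching \cite{hyv}, interpolation between two channels in the manner of \cite{gt}, the role of small contractions in Gaussian limits \cite{np}, and Good's formula for cumulants \cite{good}. We also use the variational likelihood bound for diffusions \cite{song} and the comparison of a channel with an erasure channel \cite{sam,pw}.

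\subsection{Outline}
Section~\ref{sec:setup} defines the model. Section~\ref{sec:general} presents the closed form, the certificate, and its converse. Section~\ref{sec:poly} treats logistic models and the cost of an attack. Section~\ref{sec:ill} works out examples, and Section~\ref{sec:concl} concludes.

\section{Problem Setup}\label{sec:setup}
A law $\mu$ on $\R^d$ has \emph{Poincar\'e constant at most $K^2$} if
\[
\Var_\mu f\le K^2\,\E_\mu|\nabla f|^2\qquad\text{for all smooth }f.
\]
Such a law has moments of all orders. The condition does not restrict the mean. It is preserved by products and by $1$-Lipschitz maps, so it holds for the output of any $K$-Lipschitz generative model with a standard Gaussian seed \cite{bgl}. Every log-concave law satisfies it with $K^2=C\|\Cov\mu\|_{\rm op}\log(d+1)$ \cite{kla}; see \cite{bkl} for the removal of the logarithm.

A \emph{population} consists of a label $J$ taking $L$ values with probabilities $p_i$, a sensitive attribute $S\in[0,1]$ that is a function of $J$, and features $X$. The law $\mu_i$ of $X$ given $J=i$ has Poincar\'e constant at most $K^2$. The release is $X^\sigma=X+\sigma Z$, with $Z\sim\mathcal N(0,I)$ independent of $(J,X)$. We write
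\[
\eta^\sigma(x)=\E[S|X^\sigma=x],\qquad \MMSE(S|X^\sigma)=\E(S-\eta^\sigma(X^\sigma))^2 .
\]
Let $\mathcal P(d,K)$ be the set of \emph{binary} populations, in which $S=J\sim\mathrm{Ber}(p)$. For these, the red team knows $p$ and $\sigma$ and receives $n$ independent draws of $X^\sigma$ from each class.

Two parameters govern the results:
\[
\tau=K^2/\sigma^2,\qquad \beta_k=d\,\tau^{k+1}.
\]
The cumulant tensors of $\mu$ are the symmetric tensors defined by $\log\E_\mu e^{\langle\theta,X\rangle}=\sum_{j\ge1}\langle\kappa_j(\mu),\theta^{\otimes j}\rangle/j!$. For a binary population put
\begin{equation}
\Delta_j=\frac{\kappa_j(\mu_1)-\kappa_j(\mu_0)}{\sigma^j},\qquad D_k^2=\sum_{j=1}^k\frac{|\Delta_j|^2}{j!}.\label{eq:D}
\end{equation}
Let $\Phi_p(v)=\MMSE(S\,|\,\sqrt v\,S+N)$, where $S\sim\mathrm{Ber}(p)$ and $N\sim\mathcal N(0,1)$ are independent.

With $s(z)=1/(1+e^{-z})$, the logistic class of degree $k$ and its approximation error are
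\[
\mathcal H_k=\{s\circ f:\ f\text{ a polynomial},\ \deg f\le k\},\qquad
\epsilon_A(\mathcal H_k)=\inf_{h\in\mathcal H_k}\E\big(\eta^\sigma(X^\sigma)-h(X^\sigma)\big)^2 .
\]

\noindent\textbf{Notation:} For vectors, matrices, and tensors, $|\cdot|$ is the Euclidean norm of the array of entries. We write $\|\cdot\|_\lambda$ for the norm of $L^2(\lambda)$. The integer $k\ge1$ is fixed, and the positive constants $c_k,C_k$ depend on $k$ alone.

\section{General Lower Bounds}\label{sec:general}
The starting point is that, within one class, the optimal denoiser is nearly a polynomial.

\begin{prop}\label{prop:score}
If the law of $X$ has Poincar\'e constant at most $K^2$, then
\[
\min_{\deg P\le k}\E\big|\E[X|X^\sigma]-\nabla P(X^\sigma)\big|^2\le C_k\sigma^2\beta_k .
\]
\end{prop}
\begin{proof}[Proof sketch]
Average the residual over the noise to obtain a smooth function of $X$. The normal equations force its low derivatives to have small means. Each application of the Poincar\'e inequality then gains a factor $\tau$. See Appendix~\ref{app:score}.
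\end{proof}

The dimension enters to the first power for every $k$, which lets us work far below the noise level $\sigma^2\asymp K^2d$. The case $k=1$ also follows from the $\chi^2$ contraction bound of \cite{ko}.

\begin{theorem}\label{thm:formula}
For a population with $L$ labels, define
\[
c_i=\left(\frac{\kappa_j(\mu_i)}{\sigma^j\sqrt{j!}}\right)_{j=1}^k\in\bigoplus_{j=1}^k(\R^d)^{\otimes j},
\]
and let $N$ be an independent standard Gaussian vector in this space. Then
\[
\big|\MMSE(S|X^\sigma)-\MMSE(S\,|\,c_J+N)\big|\le C_kL\big(\sqrt\tau+\sqrt{\beta_k}\big).
\]
For a binary population, $\MMSE(S\,|\,c_J+N)=\Phi_p(D_k^2)$.
\end{theorem}
\begin{proof}[Proof sketch]
Turn one channel on while turning the other off. The derivative of the MMSE along this path involves the squared distance between the denoisers of two classes, and only where those classes overlap. There, Proposition~\ref{prop:score} applies to both denoisers. We show that the squared distance concentrates at the value that cancels the derivative. See Appendix~\ref{app:formula}.
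\end{proof}

For binary $S$ it remains to estimate one number. Let $n'=\lfloor n/k\rfloor$. For each $j\le k$ and each class $i$, form $n'$ disjoint groups of $j$ records. From the $a$th group $X_1^\sigma,\dots,X_j^\sigma$ compute
\[
W^{(j)}_{i,a}=\frac1\sigma\sum_{l=1}^j e^{2\pi\sqrt{-1}\,l/j}X_l^\sigma\in\mathbb C^d .
\]
With the bilinear product $w\cdot w'=\sum_lw_lw_l'$, define
\begin{equation}
\hat D_k^2=\left[\sum_{j=1}^k\frac{1}{j^2\,j!\,n'(n'-1)}\sum_{a\ne a'}\ \sum_{i,i'\in\{0,1\}}(-1)^{i+i'}\,\mathrm{Re}\big(W^{(j)}_{i,a}\cdot W^{(j)}_{i',a'}\big)^j\right]_+ .\label{eq:est}
\end{equation}
This takes $O(kn^2d)$ arithmetic operations and does not use $K$.

\begin{theorem}\label{thm:est}
Let $n\ge2k$ and $\delta\in(0,1)$. For every population in $\mathcal P(d,K)$, with probability at least $1-\delta$,
\[
\big|\MMSE(S|X^\sigma)-\Phi_p(\hat D_k^2)\big|\le
\underbrace{\frac{C_k}{\sqrt\delta}\left(\frac1{\sqrt n}+\frac{d^{k/2}}n\right)}_{\text{sampling error}}
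+\underbrace{C_k\big(\sqrt\tau+\sqrt{\beta_k}\big)}_{\text{bias}} .
\]
\end{theorem}
\begin{proof}[Proof sketch]
The roots of unity cancel all cumulants of order below $j$. This makes the statistic unbiased, and it lets the Poincar\'e inequality bound the covariance of $W^{\otimes j}$ independently of $d$. See Appendix~\ref{app:est}.
\end{proof}

The order $d^{k/2}$ cannot be improved, even by a red team with unlimited computing power.

\begin{theorem}\label{thm:conv}
Let $p=1/2$, $d\ge C_k$, $d\tau^k\ge C_k$, and $n\le c_kd^{k/2}$. Suppose that a statistic $\hat M$ satisfies $\hat M\le\MMSE(S|X^\sigma)$ with probability at least $0.9$ for every population in $\mathcal P(d,K)$ with this prior. Then there is such a population with $\MMSE(S|X^\sigma)=1/4$ for which $\hat M\le0.01$ with probability at least $0.8$.
\end{theorem}
\begin{proof}[Proof sketch]
Split the features into $k$ blocks. In one class, let the last block be a random multilinear function of the others. This keeps the Poincar\'e constant small and creates a large $k$th cumulant spread over $\Theta(d^k)$ entries. We dominate the noise on the first $k-1$ blocks by erasures and bound the remaining divergence by a second-moment calculation. See Appendix~\ref{app:conv}.
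\end{proof}

\section{Lower Bounds for Polynomial Hypothesis Classes}\label{sec:poly}
We return to the training bound \eqref{eq:source}. The next result bounds its unknown term by a function of $d$ and $K/\sigma$, of the best possible order.

\begin{theorem}\label{thm:approx}
For all $d\ge k+1$ and $K,\sigma>0$,
\[
c_k\min\{1,\beta_k\}\le\sup_{\mathcal P(d,K)}\epsilon_A(\mathcal H_k)\le C_k\min\{1,\beta_k\}.
\]
The upper bound holds for every $d\ge1$.
\end{theorem}
\begin{proof}[Proof sketch]
Proposition~\ref{prop:score} approximates each log-density under its own class. The approximant could still be too large where the other class lives. We exclude this by constructing polynomial log-densities of total mass at most one, and then reducing their degree. The lower bound uses biased parities of $k+1$ coordinates. See Appendix~\ref{app:approx}.
\end{proof}

\begin{theorem}\label{thm:attack}
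For every population in $\mathcal P(d,K)$, minimizing the training MSE over $\mathcal H_k$ to within $n^{-1/2}$, with class weights $1-p$ and $p$, gives a predictor whose expected MSE is at most
\[
\MMSE(S|X^\sigma)+C_k\big(\beta_k+\sqrt{d^k/n}\big).
\]
Conversely, let $p=1/2$, $d\ge C_k$, $d\tau^k\ge C_k$, and $n\le c_kd^k$. For every learning rule there is a population in $\mathcal P(d,K)$ on which, with probability at least $1/2$, the MSE of its output exceeds the MMSE by at least $c_k$.
\end{theorem}
\begin{proof}[Proof sketch]
The first part follows from Theorem~\ref{thm:approx} and uniform convergence. The second applies Fano's inequality to the multilinear populations of Theorem~\ref{thm:conv}. See Appendix~\ref{app:attack}.
\end{proof}

\begin{corollary}\label{cor:stair}
Let $p=1/2$ and $\sigma^2=K^2d^\alpha$, where $0<\alpha<1$ and $1/\alpha$ is not an integer. Put $k=\lfloor1/\alpha\rfloor$ and fix a sufficiently small $\epsilon>0$. As $d\to\infty$, the worst-case sample size over $\mathcal P(d,K)$, at confidence $0.9$, is
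\begin{enumerate}
\item[(i)] $\Theta(d^{k/2})$ for a valid lower bound that is within $\epsilon$ of the MMSE;
\item[(ii)] $\Theta(d^{k})$ for a predictor whose MSE is within $\epsilon$ of the MMSE.
\end{enumerate}
\end{corollary}
\begin{proof}
Here $\tau\to0$, $\beta_k\to0$, and $d\tau^k\to\infty$. Apply Theorems~\ref{thm:est}, \ref{thm:conv}, and \ref{thm:attack}.
\end{proof}

\begin{remark}
In this regime, the bound \eqref{eq:source} with a logistic class needs the square of the optimal sample size. A degree below $k$ leaves a constant worst-case approximation error, by Theorem~\ref{thm:approx}. A degree of at least $k$ almost surely interpolates the data when $2n\le\binom{d+k}k$, because $X^\sigma$ has a density. The infimum of the training MSE is then zero.
\end{remark}

\section{Illustration of Results}\label{sec:ill}
We evaluate Theorem~\ref{thm:formula} analytically on high-dimensional versions of the three models in \cite{wsds}.

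\smallskip\noindent\textbf{Binary Symmetric Channels and Parities:}
Let $X$ consist of $d/k$ blocks of $k$ signs, independent given $S$. Each block has probability mass function $2^{-k}(1+(2S-1)\varrho\,x_1\cdots x_k)$. For $k=1$ these are $d$ uses of a binary symmetric channel. Discrete laws have no Poincar\'e inequality, but we may count one unit of the noise variance as part of $X$. The constant $K$ is then at most $C_k$ \cite{bgmz}, and the cumulant differences are unchanged. If $d\to\infty$ and $\sigma^{2k}\asymp d$, then
\[
\MMSE(S|X^\sigma)=\Phi_p\!\left(\frac{4\varrho^2d}{k\sigma^{2k}}\right)+o(1).
\]
For a single use of the channel, Theorem~\ref{thm:approx} gives $\epsilon_A(\mathcal H_1)=O(\sigma^{-4})$, compared with $O(\sigma^{-2})$ in \cite{wsds}.

\smallskip\noindent\textbf{Class-Conditional Gaussians:}
Let $\mu_i=\mathcal N(a_i,\Sigma_i)$ with $\Sigma_i\preceq K^2I$. Cumulants above order two vanish, so we may take $k$ as large as we wish. For any fixed $\alpha>0$ and $\sigma^2\ge K^2d^\alpha$,
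\[
\MMSE(S|X^\sigma)=\Phi_p\!\left(\frac{|a_1-a_0|^2}{\sigma^2}+\frac{|\Sigma_1-\Sigma_0|^2}{2\sigma^4}\right)+o(1).
\]
When $\sigma^2\gg K^2d^{1/3}$, the same formula holds for every population in $\mathcal P(d,K)$ with these means and covariances. The parity example with $k=3$ shows that the exponent $1/3$ is sharp.

\smallskip\noindent\textbf{Class-Conditional Mixtures of Gaussians:}
Let $J$ index a fixed number of Gaussian modes with covariances at most $K^2I$, and let $S$ be the class of the mode. For $\sigma^2\ge K^2d^\alpha$, the MMSE is asymptotically that of a mixture with identity covariance and centers $(a_i/\sigma,\ \Sigma_i/(\sqrt2\sigma^2))$. This is an integral in at most $L-1$ dimensions, whatever the value of $d$.

\section{Concluding Remarks}\label{sec:concl}
Under a Poincar\'e inequality, the $k$th cumulant of the features can affect the MMSE only while $\sigma^2\lesssim K^2d^{1/k}$, for $k\ge2$. The cumulants that survive determine the MMSE, the degree of the optimal attack, and the sample sizes needed to evaluate and to learn that attack.

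The results have three limitations. The constants are effective but not optimized, so the certificate is optimal in order and is not tuned for small datasets. The bound $K$ is assumed rather than tested. Finally, $k$ is fixed, so the closed form does not cover a noise level that stays constant as $d$ grows.

\appendix
We rescale so that $\sigma=1$ and write $Y=X+Z$, $\eta=\eta^\sigma$, and $\beta=\beta_k$. The standard Gaussian law is $\gamma$, with density $\varphi$. A class has law $\mu$, with Poincar\'e constant at most $\tau$. Its release has law and density $\nu=\mu*\gamma$, with Poincar\'e constant at most $1+\tau$. Constants $c,C$ depend only on $k$ and on any displayed subscript. Polynomials have degree at most $2k$ and may be vector valued.

\subsection{Polynomials and Cumulants}\label{app:poly}
Let $\Lambda_\lambda$ be the cumulant series of a law $\lambda$. On polynomials, the operator $\mathsf E_\lambda f(x)=\int f(x+y)\,d\lambda(y)$ equals $e^{\Lambda_\lambda(\nabla)}$. It is invertible and commutes with differentiation. A polynomial is therefore determined by its \emph{$\lambda$-coefficients} $\hat f_j=\E_\lambda\nabla^jf$, which can be arbitrary symmetric tensors.

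For a symmetric tensor $T$ of order $j$, let $A_\lambda[T]$ be the Appell polynomial whose only nonzero $\lambda$-coefficient is $T$. Its derivatives of order below $j$ are centered. Iterating the Poincar\'e inequality gives
\begin{equation}
\|\nabla^iA_\mu[T]\|_\mu\le\tau^{(j-i)/2}|T|,\qquad0\le i\le j.\label{eq:appell}
\end{equation}

\begin{lemma}\label{lem:norm}
Let $\tau\le1$. Let $f$ be a polynomial with $\nu$-coefficients $\hat f_j$, and put $f^\circ=\mathsf E_\mu f$. Then $\|f^\circ\|_\gamma^2=\sum_j|\hat f_j|^2/j!$. For $1\le q<\infty$, the norms $\|f\|_{L^q(\nu)}$ and $\|f^\circ\|_\gamma$ agree up to a factor $C_q$. Moreover,
\[
\|\nabla f\|_\nu\le C\|f\|_\nu,\qquad \|f(X+Z)-f^\circ(Z)\|_{L^2}\le C\sqrt\tau\,\|f\|_\nu .
\]
\end{lemma}
\begin{proof}
The $\gamma$-coefficients of $f^\circ$ are the $\hat f_j$, so the identity is Parseval's formula for Hermite expansions. Jensen's inequality gives $\|f^\circ\|_\gamma\le\|f\|_\nu$.

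The Poincar\'e inequality gives $\|\nabla^if\|_\nu\le|\hat f_i|+\sqrt2\|\nabla^{i+1}f\|_\nu$. Applied to $|g|^{q/2}$ for $q=4,8,\dots$, it also gives $\|g\|_{L^q(\nu)}\le C_q(\|g\|_\nu+\|\nabla g\|_{L^q(\nu)})$. Downward induction on $i$ yields $\|\nabla^if\|_{L^q(\nu)}\le C_q\|f^\circ\|_\gamma$. The lower bound in $L^1$ follows by interpolating $L^2$ between $L^1$ and $L^4$.

Finally, the Poincar\'e inequality in $X$ for fixed $Z$ gives $\E|f(X+Z)-f^\circ(Z)|^2\le\tau\|\nabla f\|_\nu^2$.
\end{proof}

\begin{lemma}\label{lem:flat}
For $1\le i<j$ and tensors $T,T'$ of orders $i$ and $j-i$,
\[
|\langle\kappa_j(\mu),T\otimes T'\rangle|\le C_j\tau^{j/2}|T||T'|.
\]
In particular, $|\kappa_j(\mu)|^2\le C_jd\tau^j$ for $j\ge2$.
\end{lemma}
\begin{proof}
Write $\Lambda=\Lambda_\mu$. Since $e^{\langle\theta,x\rangle-\Lambda(\theta)}=\sum_iA_\mu[\theta^{\otimes i}](x)$, we have the formal identity
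\[
e^{\Lambda(\theta+\theta')-\Lambda(\theta)-\Lambda(\theta')}=1+\sum_{i,l\ge1}\E_\mu\big[A_\mu[\theta^{\otimes i}]\,A_\mu[\theta'^{\otimes l}]\big].
\]
By \eqref{eq:appell}, the term of bidegree $(i,l)$ is a bilinear form on symmetric tensors with operator norm at most $\tau^{(i+l)/2}$. Take logarithms and compare the terms of bidegree $(i,j-i)$. This writes $\kappa_j$ as a fixed linear combination of symmetrized tensor products of these forms. Operator norms multiply under tensor products, which proves the first claim. For the second, let $T$ run through an orthonormal basis of $\R^d$.
\end{proof}

For two classes $\mu_0,\mu_1$, the tensors $\Delta_j$ of \eqref{eq:D} are also the cumulant differences of $\nu_1$ and $\nu_0$. Put
\[
B=1+\max_{1\le j\le k}|\Delta_j|^{1/j}.
\]

\begin{lemma}\label{lem:two}
Let $\tau\le1$.
\begin{enumerate}
\item[(a)] If $\beta\le1$, then $\|f\|_{\nu_1}\le CB^{\deg f}\|f\|_{\nu_0}$ for every polynomial $f$, and likewise with the classes exchanged.
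\item[(b)] Some polynomial $f$ of degree at most $k$ satisfies $\nu_0(f\ge0)+\nu_1(f\le0)\le C_qB^{-q}$ for all $q\ge1$.
\end{enumerate}
\end{lemma}
\begin{proof}
Define symmetric tensors $M_l$ by $\sum_l\langle M_l,\theta^{\otimes l}\rangle/l!=\exp(\sum_j\langle\Delta_j,\theta^{\otimes j}\rangle/j!)$. From $\mathsf E_{\nu_1}=e^{(\Lambda_{\nu_1}-\Lambda_{\nu_0})(\nabla)}\mathsf E_{\nu_0}$ we get
\begin{equation}
\E_{\nu_1}\nabla^if=\sum_{l\ge0}\frac1{l!}(\E_{\nu_0}\nabla^{i+l}f)[M_l],\label{eq:change}
\end{equation}
where the brackets denote contraction over $l$ indices.

(a) Lemma~\ref{lem:flat} gives $|\Delta_j|\le C\sqrt\beta$ for $k<j\le2k$. Hence $|M_l|\le CB^l$ for $l\le2k$. Combine \eqref{eq:change} with Lemma~\ref{lem:norm}.

(b) We may assume that $B$ is large. Let $j$ attain the maximum in its definition, so that $|\Delta_j|\asymp B^j$, and put $g=A_{\nu_0}[\Delta_j/|\Delta_j|]$. Under $\nu_0$ this polynomial is centered, with $L^q$ norm at most $C_q$.

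We have $|M_l|\le CB^l$ for $l\le j$. By \eqref{eq:change} and Lemma~\ref{lem:flat}, the $\nu_1$-coefficients of $g$ of positive order have norm at most $C$. Its $\nu_1$-mean is $\langle\Delta_j,M_j\rangle/(j!|\Delta_j|)$. The tensor $M_j-\Delta_j$ is a sum of symmetrized products of at least two of the $\Delta_l$, so Lemma~\ref{lem:flat} shows that this mean is $|\Delta_j|/j!+O(1)$. Take $f=g-|\Delta_j|/(2j!)$ and apply Lemma~\ref{lem:norm} and Markov's inequality.
\end{proof}

\subsection{Proof of Proposition \ref{prop:score}}\label{app:score}
A linear $P$ achieves error at most $d\tau$, so we may assume that $\tau$ is smaller than a constant of our choice.

By Tweedie's formula, $m(y)=\E[X|Y=y]$ is the gradient of $\log(\nu/\varphi)$. It grows at most linearly. Indeed $\E[|X-y|\mid Y=y]\le\E|X-y|$, because the likelihood decreases with $|X-y|$. Let $P$ be a minimizer and put
\[
v=m-\nabla P,\qquad G=\|v\|_\nu .
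\]
Then $v$ is orthogonal in $L^2(\nu)$ to $\nabla f$ whenever $\deg f\le k$. The smooth field $x\mapsto\E v(x+Z)$ is a gradient, say $\nabla h$. Parseval's formula, conditionally on $X$, gives
\begin{equation}
G^2=\sum_{j\ge1}\frac{\|\nabla^jh\|_\mu^2}{(j-1)!},\qquad
\E_\nu\langle v,\nabla f\rangle=\sum_{j\ge1}\frac{\E_\mu\langle\nabla^jh,\nabla^j\mathsf E_\gamma f\rangle}{(j-1)!}.\label{eq:parseval}
\end{equation}
Set $e_j=\tau^{j/2}\|\nabla^jh\|_\mu$ and $e_*=\max_{1\le j\le k+1}e_j$.

Fix $1\le l\le k$, let $T=\E_\mu\nabla^lh$, and choose $f$ with $\mathsf E_\gamma f=A_\mu[T]$. The second sum in \eqref{eq:parseval} vanishes, and its last nonzero term is $|T|^2/(l-1)!$. For $j<l$ the tensor $\nabla^jA_\mu[T]$ is centered. By \eqref{eq:appell} and the Poincar\'e inequality for $\nabla^jh$,
\[
|\E_\mu\langle\nabla^jh,\nabla^jA_\mu[T]\rangle|\le\tau^{(l-j+1)/2}\|\nabla^{j+1}h\|_\mu|T|.
\]
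It follows that $\tau^{l/2}|T|\le C\sum_{j<l}\tau^{l-j}e_{j+1}\le C\tau e_*$. The Poincar\'e inequality for $\nabla^lh$ now gives $e_l\le C\tau e_*+e_{l+1}$. Summing these inequalities and taking $\tau$ small, we obtain
\[
e_*\le2e_{k+1}\le C\tau^{(k+1)/2}G,
\]
where the last step uses the first identity in \eqref{eq:parseval}.

Since $v$ is orthogonal to $\nabla P$ and to constant vectors,
\[
G^2=\E\langle v(Y),X-\E X\rangle=\E\langle\nabla h(X),X-\E X\rangle\le\sqrt\tau\,\|\nabla^2h\|_\mu\sqrt{d\tau}=\sqrt d\,e_2 .
\]
Therefore $G\le C\sqrt d\,\tau^{(k+1)/2}$.\qed

\subsection{Proof of Theorem \ref{thm:formula}}\label{app:formula}
The theorem is trivial if $\beta>1$. Assume $\beta\le1$, so that $\tau\le1$, and put $\varepsilon=\sqrt\tau+\sqrt\beta$.

\begin{lemma}\label{lem:overlap}
For two classes let $m_i(y)=\E[X|Y=y,J=i]$ and $V=\sum_{j=1}^k|\Delta_j|^2/(j-1)!$. Then
\[
\int\big||m_1-m_0|^2-V\big|\,\min\{\nu_0,\nu_1\}\,dy\le C\varepsilon .
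\]
\end{lemma}
\begin{proof}
Let $P_0,P_1$ be the minimizers in Proposition~\ref{prop:score}. Put
\[
w=\nabla(P_1-P_0),\qquad r=\sum_{j=1}^kA_{\nu_0}[\Delta_j].
\]
For a vector field $F$ write $\nabla^*F(y)=\langle y,F(y)\rangle-\dv F(y)$. Gaussian integration by parts gives $\|\nabla^*F\|_\gamma^2\le\|F\|_\gamma^2+\|\nabla F\|_\gamma^2$. For polynomial fields this is at most $C\|F\|_\gamma^2$.

\emph{Step 1: $w$ is close to $\nabla r$.} Let $F=\nabla f$ with $\deg f\le k$, and define two polynomials:
\[
\Psi=\langle\nabla P_1,F\rangle-\nabla^*F,\qquad
\Gamma=\langle y,F\rangle-\sum_{j=1}^k\frac{\langle\kappa_j(\nu_1),\nabla^jf\rangle}{(j-1)!}.
\]
Integration by parts in $Z$ shows that $\E_{\nu_0}\nabla^*F=\E_{\nu_0}\langle m_0,F\rangle$. The normal equations for $P_0$ then give
\begin{equation}
\E_{\nu_0}\Psi=\E_{\nu_0}\langle w,F\rangle.\label{eq:psi}
\end{equation}
Next use the commutation rule $e^{\Lambda(\nabla)}y_l=(y_l+(\partial_l\Lambda)(\nabla))e^{\Lambda(\nabla)}$, first with $\Lambda_{\nu_0}$ and then with $\Lambda_{\mu_1}$. It yields
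\begin{equation}
\E_{\nu_0}\Gamma=-\sum_{j=1}^k\frac{\langle\Delta_j,\E_{\nu_0}\nabla^jf\rangle}{(j-1)!},\qquad
\mathsf E_{\mu_1}\Gamma=\nabla^*F^\circ,\quad\text{where }F^\circ=\mathsf E_{\mu_1}F.\label{eq:gamma}
\end{equation}

We claim that $\Psi+\Gamma$ is small. Work in class $1$ and let $\xi=\langle Z,F(Y)\rangle-\dv F(Y)$. For fixed $X$, apply the bound on $\nabla^*$ to the field $F(X+\cdot)-F^\circ$. With Lemma~\ref{lem:norm} this gives
\[
\|\xi-\nabla^*F^\circ(Z)\|_{L^2}\le C\sqrt\tau\|F\|_{\nu_1}.
\]
By \eqref{eq:gamma} and Lemma~\ref{lem:norm}, the same bound holds with $\Gamma(Y)$ in place of $\xi$. Hence $\|\E[\xi|Y]-\Gamma\|_{\nu_1}\le C\sqrt\tau\|F\|_{\nu_1}$. Since $\E[Z|Y]=Y-m_1(Y)$,
\[
\Psi+\Gamma=\Gamma-\E[\xi|Y]+\langle\nabla P_1-m_1,F\rangle .
\]
Proposition~\ref{prop:score} now gives $\|\Psi+\Gamma\|_{L^1(\nu_1)}\le C\varepsilon\|F\|_{\nu_1}$. As $\Psi+\Gamma$ is a polynomial of degree at most $2k$, Lemmas~\ref{lem:norm} and \ref{lem:two}(a) imply
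\begin{equation}
|\E_{\nu_0}(\Psi+\Gamma)|\le C\varepsilon B^{3k}\|F\|_{\nu_0}.\label{eq:small}
\end{equation}

By Parseval's formula, the sum in \eqref{eq:gamma} equals $\E_\gamma\langle\mathsf E_{\mu_0}\nabla r,\mathsf E_{\mu_0}F\rangle$. By Lemma~\ref{lem:norm}, this differs from $\E_{\nu_0}\langle\nabla r,F\rangle$ by at most $C\sqrt\tau B^k\|F\|_{\nu_0}$. Combine this with \eqref{eq:psi} and \eqref{eq:small}, and take $F=w-\nabla r$. The result is
\begin{equation}
\|w-\nabla r\|_{\nu_0}\le C\varepsilon B^{3k}.\label{eq:wr}
\end{equation}

\emph{Step 2: $|w|^2$ concentrates.} Let $r^\circ=\mathsf E_{\mu_0}r=\sum_jA_\gamma[\Delta_j]$. By the product formula for Hermite polynomials \cite[Ch.~2]{np}, $|\nabla r^\circ|^2$ has $\gamma$-mean $V$. Its other Hermite coefficients are bounded linear combinations of symmetrized contractions of $\Delta_i$ with $\Delta_j$ over $l$ indices, where $1\le l\le i\le j$ and $l<j$. By Lemma~\ref{lem:flat}, each such contraction has norm at most $C\tau|\Delta_i|$. Thus $\||\nabla r^\circ|^2-V\|_\gamma\le C\tau B^k$.

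In class $0$, Lemma~\ref{lem:norm} and \eqref{eq:wr} give $\|w(Y)-\nabla r^\circ(Z)\|_{L^2}\le C\varepsilon B^{3k}$. The Cauchy--Schwarz inequality then bounds $|w|^2-V$ in $L^1(\nu_0)$. By the equivalence of norms in Lemma~\ref{lem:norm},
\[
\||w|^2-V\|_{\nu_0}\le C\varepsilon B^{6k},\qquad\|w\|_{L^4(\nu_0)}\le CB^{3k}.
\]

\emph{Step 3: restriction to the overlap.} The measure $\lambda=\min\{\nu_0,\nu_1\}$ has mass $\bar\lambda\le C_qB^{-q}$ by Lemma~\ref{lem:two}(b). The field $e=m_1-m_0-w$ satisfies $\|e\|_\lambda\le C\sqrt\beta$, by Proposition~\ref{prop:score} applied to each class. By H\"older's inequality, the integral in the lemma is at most
\[
\bar\lambda^{1/2}\||w|^2-V\|_{\nu_0}+2\bar\lambda^{1/4}\|w\|_{L^4(\nu_0)}\|e\|_\lambda+\|e\|_\lambda^2 .
\]
With $q=12k$ this is at most $C\varepsilon$.
\end{proof}

We now prove the theorem. Let $c_{i,j}$ be the part of $c_i$ of order $j$. For $t\in[0,1]$, let $\mathcal F_t$ be generated by
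\[
Y_t=\sqrt t\,X+Z\qquad\text{and}\qquad\sqrt{1-t^j}\,c_{J,j}+N_j,\quad1\le j\le k,
\]
with independent standard Gaussian noises. The function $H(t)=\MMSE(S|\mathcal F_t)$ is continuous, and we must bound $|H(1)-H(0)|$.

Suppose that a square-integrable vector $U$ is observed as $\sqrt vU+N$, together with side information. The filtering equation $d\,\E[S|\mathcal F]=\langle\Cov(S,U|\mathcal F),dW_v\rangle$ \cite[Ch.~8]{ls} shows that the MMSE of $S$ has derivative
\begin{equation}
-\E|\Cov(S,U|\mathcal F)|^2\label{eq:deriv}
\end{equation}
with respect to $v$. By the chain rule,
\[
H'(t)=-\E|\Cov(S,X|\mathcal F_t)|^2+\sum_{j=1}^kjt^{j-1}\E|\Cov(S,c_{J,j}|\mathcal F_t)|^2 .
\]
Let $\pi_i=\Pr(J=i|\mathcal F_t)$ and $\alpha_i=\pi_i(S(i)-\E[S|\mathcal F_t])$. Since $\sum_i\alpha_i=0$, any vectors $x_i$ satisfy $|\sum_i\alpha_ix_i|^2=-\frac12\sum_{i,l}\alpha_i\alpha_l|x_i-x_l|^2$. Given $J$, the auxiliary observations are independent of $(X,Y_t)$. Hence
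\[
H'(t)=\frac1{2t}\sum_{i,l}\E\Big[\alpha_i\alpha_l\big(|m_i^t(Y_t)-m_l^t(Y_t)|^2-V^t_{il}\big)\Big],
\]
where $m_i^t$ and $V_{il}^t$ are the quantities of Lemma~\ref{lem:overlap} for the features $\sqrt tX$.

We have $|\alpha_i\alpha_l|\le\min\{\pi_i,\pi_l\}$. Let $\nu_i^t$ be the density of $Y_t$ in class $i$. Conditioning on $Y_t$ shows that, for $g\ge0$,
\[
\E[\min\{\pi_i,\pi_l\}g(Y_t)]\le(p_i+p_l)\int g\,\min\{\nu_i^t,\nu_l^t\}\,dy .
\]
The features $\sqrt tX$ have Poincar\'e constant at most $t\tau$ in each class, so the bound in Lemma~\ref{lem:overlap} is at most $C\sqrt t\,\varepsilon$. Therefore $|H'(t)|\le CL\varepsilon/\sqrt t$. Integration over $t$ completes the proof. In the binary case, projection onto $c_1-c_0$ is sufficient and $|c_1-c_0|^2=D_k^2$.\qed

\subsection{Proof of Theorem \ref{thm:est}}\label{app:est}
We may assume $\tau\le1$. Fix $j$ and a class, and let $W$ be one of the vectors $W^{(j)}_{i,a}$. Cumulants add over independent summands, so the roots of unity cancel those of order below $j$. This gives Good's identity \cite{good}:
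\[
\E W^{\otimes l}=0\quad(1\le l<j),\qquad\E W^{\otimes j}=j\,\kappa_j(\nu).
\]
Let $T$ be a symmetric complex tensor of order $l\le j$. The Poincar\'e inequality for $\nu^{\otimes j}$ gives
\[
\Var(T\cdot W^{\otimes l})\le2jl^2\,\E\big|T[W^{\otimes(l-1)}]\big|^2 .
\]
For $l\ge2$ the coordinates of the vector on the right are centered. Induction on $l$ yields $\Var(T\cdot W^{\otimes j})\le C|T|^2$.

The tensors $\Xi_a=\big((W_{1,a}^{(j)})^{\otimes j}-(W^{(j)}_{0,a})^{\otimes j}\big)/j$ are thus i.i.d.\ with mean $\Delta_j$, and $\Var(T\cdot\Xi_a)\le C|T|^2$ for all $T$. Consequently
\[
\E|(\Xi_1-\Delta_j)\cdot(\Xi_2-\Delta_j)|^2\le C\,\E|\Xi_2-\Delta_j|^2\le Cd^j .
\]
By the Hoeffding decomposition, the average of $\Xi_a\cdot\Xi_{a'}$ over $a\ne a'$ has mean $|\Delta_j|^2$ and variance at most $C(|\Delta_j|^2/n+d^j/n^2)$. Its real part, divided by $j!$, is the $j$th term of \eqref{eq:est}. Hence
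\[
\E(\hat D_k^2-D_k^2)^2\le C\big(D_k^2/n+d^k/n^2\big).
\]

By \eqref{eq:deriv}, $\Phi_p$ is $1$-Lipschitz. Comparing two scalar channels in total variation also gives $|\Phi_p(v')-\Phi_p(v)|\le|\sqrt{v'}-\sqrt v|$. Together these give $|\Phi_p(v')-\Phi_p(v)|\le|v'-v|/\max\{1,\sqrt v\}$. Chebyshev's inequality and Theorem~\ref{thm:formula} finish the proof.\qed

\subsection{Proof of Theorem \ref{thm:conv}}\label{app:conv}
\emph{The populations.} Let $M$ be a large constant, depending only on $k$, and put
\[
b=\lfloor d/k\rfloor,\qquad N=b^{k-1},\qquad a=(M/b)^{1/k},\qquad a'=a/(1+a).
\]
Let $U^1,\dots,U^{k-1}$ be independent uniform unit vectors in $\R^b$, and let $u=U^1\otimes\dots\otimes U^{k-1}\in\R^N$. For $k=1$ take $u=1$. Given $T\in\R^{b\times N}$, let $\mu_T$ be the law of
\[
\sqrt a\,\big(\sqrt b\,U^1,\dots,\sqrt b\,U^{k-1},\,Tu\big),
\]
padded with zeros to dimension $d$.

Call $T$ \emph{good} if $|T|^2\ge b^k/2$ and $|Tu|\le C\sqrt b$ for all choices of the unit vectors. By a standard net argument \cite[Ch.~4]{ver}, a matrix with independent standard Gaussian entries is good with probability $1-o(1)$. For good $T$, the law $\mu_T$ is a $C\sqrt{ab}$-Lipschitz image of a product of spheres, whose Poincar\'e constant is $1/(b-1)$. So $\mu_T$ has Poincar\'e constant at most $Ca$. This is at most $\min\{\tau,1\}$ under the hypotheses of the theorem.

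Choose one coordinate in each of the $k$ blocks. By sign symmetry, the product of any nonempty proper subset of these coordinates has mean zero. Their joint cumulant is therefore their joint moment, which is $\sqrt{a^k/N}$ times the corresponding entry of $T$. Thus
\begin{equation}
|\kappa_k(\mu_T)-\kappa_k(\mu_{T'})|^2\ge M|T-T'|^2/b^k.\label{eq:sep}
\end{equation}
For $k\ge2$, define $\mu_*$ like $\mu_T$, with $Tu$ replaced by an independent standard Gaussian vector. For $k=1$ let $\mu_*$ be the point mass at zero. The cumulants just considered vanish for $\mu_*$, so $|\kappa_k(\mu_T)-\kappa_k(\mu_*)|^2\ge M/2$ for good $T$. By Lemma~\ref{lem:two}(b), we can fix $M$ so that the population $(\mu_*,\mu_T)$ has MMSE at most $0.01$. From now on constants may depend on $M$.

The population $(\mu_*,\mu_*)$ has MMSE $1/4$. Let $\mathbb P=\E_T\nu_T^{\otimes n}$, with $T$ standard Gaussian, and let $\mathbb Q=\nu_*^{\otimes n}$. By Pinsker's inequality, it suffices to prove that for every sufficiently small fixed $c_0>0$,
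\begin{equation}
\KL(\mathbb P\|\mathbb Q)\le Cc_0^2+o(1)\qquad\text{when }n=\lfloor c_0b^{k/2}\rfloor.\label{eq:goal}
\end{equation}
For $k=1$ we have $1+\chi^2(\mathbb P\|\mathbb Q)=\E e^{na\langle T,T'\rangle}=(1-n^2a^2)^{-b/2}$, which gives \eqref{eq:goal}. Assume $k\ge2$.

\emph{Step 1: comparison with erasures.} Talagrand's inequality on the unit sphere states that $W_2^2(\lambda,\mathrm{unif})\le2\KL(\lambda\|\mathrm{unif})/(b-2)$ \cite[Ch.~9]{bgl}. By convexity, the divergence between two laws after adding standard Gaussian noise is at most half their squared $W_2$ distance. So the channel $U\mapsto\tilde U=\sqrt{ab}\,U+Z$ contracts divergence from the uniform law by a factor $2a$.

Under $\mathbb Q$ all blocks are independent. Write $\mathcal K(\cdot)$ for the divergence between the laws of the indicated variables in the two experiments, and let $O$ be any collection of observations of the other blocks. The chain rule gives
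\[
\mathcal K(\tilde U,O)\le(1-2a)\mathcal K(O)+2a\,\mathcal K(U,O).
\]
Apply this to every spherical block of every record. Then $\KL(\mathbb P\|\mathbb Q)$ is at most the average divergence in a new experiment. In it, each spherical block is independently revealed without noise, with probability $2a$, and is otherwise erased. The noisy last blocks are retained.

Let $R$ be the set of records with no erasure. Each record lies in $R$ independently with probability $\rho=(2a)^{k-1}$. For $i\notin R$, reveal the erased blocks as well, after multiplying one of them by a hidden uniform sign $\xi_i$. This can only increase the divergence. Put $\xi_i=1$ for $i\in R$, and let $u_i$ be the tensor product of the revealed blocks. In both experiments the $u_i$ are i.i.d.\ copies of $u$, independent of $R$ and of the signs.

Define $G_{ij}=\langle u_i,u_j\rangle$ for $i\ne j$, $G_{ii}=0$, and $A=a'G$. We identify sign vectors with diagonal matrices. Arrange the last blocks as the columns of a $b\times n$ matrix and divide by $\sqrt{1+a}$. Given the $u_i$ and $\xi$, its rows are i.i.d.\ $\mathcal N(0,I+\xi A\xi)$ in the first experiment and $\mathcal N(0,I)$ in the second.

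Let $\mathcal K$ be the divergence given $R$ and the $u_i$. We must bound $\E\mathcal K$. Since $\tr A=0$ and $I+A\succeq I/(1+a)$, convexity gives $\mathcal K\le bn$. If $\|A\|_{\rm op}<1$, the inequality $\KL\le\log(1+\chi^2)$ and a Gaussian integral give
\begin{equation}
\mathcal K\le\log\E_\zeta\det\big(I-(A\zeta)^2\big)^{-b/2}=\log\E_\zeta\exp\sum_{l\ge1}f_l,\qquad f_l=\frac b{2l}\tr(A\zeta)^{2l}.\label{eq:det}
\end{equation}
Here $\zeta$ is the product of two independent copies of $\xi$. It equals $1$ on $R$ and has independent uniform signs elsewhere.

\emph{Step 2: the Gram matrix.} Let $x=n/N\le1$. Expand $\E\tr G^{2q}$ over closed walks of length $2q$ with no loops. A walk contributes the $(k-1)$th power of $\E\prod\langle U_i,U_j\rangle$, where the product runs over its edges. By H\"older's inequality this expectation is at most $C_qb^{-q}$ in absolute value.

If the walk has $v$ distinct vertices, the expectation is also at most $C_qb^{-(v-1)}$. Indeed, Wick's formula on the sphere bounds it by a sum of $C_q$ terms $b^{z-2q}$, where $z$ counts the closed trails in a partition of the edges. The number $z$ is at most the cycle rank $2q-v+1$. Therefore
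\[
\E\tr G^{2q}\le C_q\max_vn^vN^{-\max\{q,v-1\}}\le C_qnx^q .
\]
Also, given $u_i$, the variables $NG_{ij}^2$ for $j\ne i$ are i.i.d.\ with mean one and bounded moments of every order. By Markov's and Rosenthal's inequalities, outside an event of probability $O(b^{-k-2})$,
\begin{equation}
\|G\|_{\rm op}^2\le xb^{1/8},\qquad\max_i\sum_jG_{ij}^2\le2x.\label{eq:good}
\end{equation}
The exceptional event contributes $o(1)$ to $\E\mathcal K$.

On \eqref{eq:good} we have $\|A\|_{\rm op}^2\le\omega:=a^2xb^{1/8}$. For integers $k\ge2$,
\[
k/2+2/k\ge2,\qquad k+6/k\ge5 .
\]
Substituting the values of $a$, $n$, and $\rho$ therefore gives
\begin{equation}
b\omega=O(b^{1/8}),\qquad bn\omega^3=O(b^{-5/8}),\qquad bn\rho\omega^2=O(b^{-1/4}).\label{eq:orders}
\end{equation}
With $w=ba^2/N$, it also gives
\begin{equation}
nw\le Cc_0,\qquad n^2\rho^2w\le Cc_0^2.\label{eq:main}
\end{equation}

\emph{Step 3: the exponential moment.} Work on \eqref{eq:good} and put $W_{ij}=bA_{ij}^2$. We treat the terms of \eqref{eq:det} in three groups.

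For $l\ge3$, we have $\sum_{l\ge3}|f_l|\le Cbn\omega^3=o(1)$.

For $l=2$, flipping one sign changes $f_2$ by at most $2b\omega^2$. The bounded-differences inequality gives
\[
\log\E_\zeta e^{2f_2}\le2\E_\zeta f_2+Cnb^2\omega^4=2\E_\zeta f_2+o(1).
\]
The diagonal entries of $(A\zeta)^4$ indexed by $R$ are at most $\omega^2$. For $i\notin R$, only walks that return to $i$ after two steps have nonzero mean, so the $i$th diagonal entry has mean $\E_\zeta(\sum_jA_{ij}^2\zeta_j)^2$. Hence
\[
4\E_\zeta f_2\le b|R|\omega^2+\big(|W1_R|^2+|W|^2\big)/b .
\]

For $l=1$, we have $2f_1=\sum_{i,j}W_{ij}\zeta_i\zeta_j$. The matrix $W$ has zero diagonal, and $\|W\|_{\rm op}\le2nw\le Cc_0$ by \eqref{eq:good}. Split the sum into its constant, linear, and quadratic parts in the random signs. We use the Hanson--Wright bound \cite[Sec.~6.2]{ver}: if $W'$ has zero diagonal and sufficiently small operator norm, then $\log\E\exp(\sum W'_{ij}\zeta_i\zeta_j)\le C|W'|^2$ for independent uniform signs. With Hoeffding's lemma and the Cauchy--Schwarz inequality, it yields
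\[
\log\E_\zeta e^{2f_1}\le\langle1_R,W1_R\rangle+C|W1_R|^2+C|W|^2 .
\]

Combine the three groups by the Cauchy--Schwarz inequality, and average over $R$ and the $u_i$. Since $\E W_{ij}\le w$ and $\E W_{ij}^2\le Cw^2$,
\[
\E\mathcal K\le C\big(n^2\rho^2w+n^3\rho^2w^2+n^2w^2+bn\rho\omega^2\big)+o(1).
\]
By \eqref{eq:orders} and \eqref{eq:main}, this proves \eqref{eq:goal}.\qed

\subsection{Proof of Theorem \ref{thm:approx}}\label{app:approx}
For the upper bound we may assume $\beta\le1$.

\emph{Step 1: a polynomial log-density of mass at most one.} Fix a class and put $g=\log(\nu/\varphi)$. Let $\Theta_t=tX+W_t$, with $W$ a Brownian motion, and let $m_t=\E[X|\Theta_t]$. Apply Proposition~\ref{prop:score} to $\sqrt tX$. The minimizer gives a polynomial field $v_t$ of degree at most $k-1$ with $\E|m_t-v_t(\Theta_t)|^2\le C\beta$. As $v_t$ is an orthogonal projection, $\E|v_t(\Theta_t)|^2\le\E|X|^2$. Its coefficients in the variable $\theta/\sqrt t$ are bounded and continuous on $0<t\le1$. Define
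\[
Q=\int_0^1\langle v_t(\Theta_t),d\Theta_t\rangle-\frac12\int_0^1|v_t(\Theta_t)|^2dt,\qquad\ell(y)=\E[Q|\Theta_1=y].
\]
Given $\Theta_1=y$, the path is a Brownian bridge, both under its true law and under Wiener measure. In either case
\[
\ell(y)=\int_0^1\E\Big[\langle v_t(\theta),y\rangle-t\dv v_t(\theta)-\tfrac12|v_t(\theta)|^2\Big]dt,\qquad\theta\sim\mathcal N(ty,t(1-t)I).
\]
This is a polynomial of degree at most $2k$. Under Wiener measure $\E e^Q\le1$, so $\int e^\ell\varphi\le1$ by Jensen's inequality. Girsanov's theorem \cite[Ch.~7]{ls} gives $\E_\nu g=\frac12\int_0^1\E|m_t|^2dt$. Hence
\begin{equation}
\E_\nu(g-\ell)=\frac12\int_0^1\E|m_t-v_t(\Theta_t)|^2dt\le C\beta.\label{eq:elbo}
\end{equation}

Do this for both classes, and let $h=s(\log\frac p{1-p}+\ell_1-\ell_0)$. This is the posterior of $S$ under the subprobability density $\Pr(S=i)\,e^{\ell_i}\varphi$. By \eqref{eq:elbo}, the chain rule for relative entropy, and Pinsker's inequality,
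\begin{equation}
\E(\eta(Y)-h(Y))^2\le C\beta.\label{eq:h}
\end{equation}

\emph{Step 2: reducing the degree.} Since $\E_\nu e^{\ell-g}\le1$ and $e^{-z}-1+z\ge c\min\{z^2,|z|\}$, inequality \eqref{eq:elbo} gives $\E_\nu|g-\ell|\le C\sqrt\beta$. Let $P$ be the minimizer in Proposition~\ref{prop:score}, with its constant term chosen so that $\E_\nu P=\E_\nu g$. The Poincar\'e inequality for $\nu$ gives $\|g-P\|_\nu\le C\sqrt\beta$. So $\|P-\ell\|_{L^1(\nu)}\le C\sqrt\beta$.

Let $\tilde h=s(\log\frac p{1-p}+P_1-P_0)\in\mathcal H_k$, and let $e=(P_1-\ell_1)-(P_0-\ell_0)$ be the difference of the two logits. In the rest of this step, norms refer to the law of $Y$. Lemmas~\ref{lem:norm} and \ref{lem:two}(a) give $\|e\|_4\le C\sqrt\beta B^{2k}$. We use the pointwise bounds
\[
|\tilde h-h|\le3h(1-h)|e|+e^2,\qquad h(1-h)\le\eta(1-\eta)+|h-\eta|.
\]
By Lemma~\ref{lem:two}(b), $\E[\eta(1-\eta)]=\MMSE(S|Y)\le CB^{-8k}$. With \eqref{eq:h} we obtain
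\[
\|\tilde h-h\|_2\le C\big(B^{-2k}+\beta^{1/4}\big)\sqrt\beta B^{2k}+C\beta B^{4k}.
\]
If $\beta B^{8k}\le1$, this is at most $C\sqrt\beta$, as required. Otherwise use $s(\lambda f)$ with $\lambda\to\infty$, where $f$ comes from Lemma~\ref{lem:two}(b). Its limiting MSE is at most $CB^{-8k}\le C\beta$, and this bounds $\epsilon_A(\mathcal H_k)$.

\emph{Step 3: the lower bound.} Let $p=1/2$, $\tau_0=\min\{\tau,1\}/3$, and $\mu_0=\mathcal N(0,\tau_0I)$. Choose $\lfloor d/(k+1)\rfloor$ disjoint sets $I$ of $k+1$ coordinates. For $0\le a\le1/2$ define
\[
\frac{d\mu_1}{d\mu_0}(x)=\prod_I\Big(1+a\prod_{l\in I}\mathrm{sgn}\,x_l\Big).
\]
Bounded perturbation and tensorization \cite{bgl} show that $\mu_1$ has Poincar\'e constant at most $3\tau_0$. The likelihood ratio of the releases is $\mathcal L=\prod_I(1+a\prod_{l\in I}\psi(y_l))$, where $\psi(y_1)=\E[\mathrm{sgn}\,X_1|Y_1=y_1,S=0]$.

Norms now refer to $\nu_0$. The function $\psi$ is odd, with $\|\psi\|_2\asymp\|\psi\|_4\asymp\sqrt{\tau_0}$. Put $R=a\sum_I\prod_{l\in I}\psi(y_l)$ and $\vartheta=\|R\|_2$. Choose $a$ so that $\vartheta^2=c\min\{1,\beta\}$, with $c$ small. Independence gives $\|R\|_4\le C\vartheta$ and $\|\mathcal L-1-R\|_2\le\vartheta^2$. Since $\eta=\mathcal L/(1+\mathcal L)$ satisfies $|\eta-\frac12-\frac{\mathcal L-1}4|\le\min\{|\mathcal L-1|,|\mathcal L-1|^2\}$, we get
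\[
\|\eta-\tfrac12-R/4\|_2\le C\vartheta^2 .
\]

Suppose that $\deg f\le k$ and $\|s\circ f-\eta\|_2\le\vartheta$. Then $\|s\circ f-\frac12\|_2\le2\vartheta$. By Lemma~\ref{lem:norm} and the Paley--Zygmund inequality, $|f|\ge\|f\|_2/2$ with probability at least $c$. For small $\vartheta$ this forces $\|f\|_2\le C\vartheta$, and so $\|s\circ f-\frac12-f/4\|_2\le C\vartheta^2$. Each term of $R$ is a product of $k+1$ independent centered factors, so $R$ is orthogonal to $f$. Hence $\|s\circ f-\eta\|_2\ge\vartheta/4-C\vartheta^2\ge\vartheta/8$. In all cases $\epsilon_A(\mathcal H_k)\ge\vartheta^2/128$.\qed

\subsection{Proof of Theorem \ref{thm:attack}}\label{app:attack}
The class $\mathcal H_k$ has pseudo-dimension at most $\binom{d+k}k$. The expected uniform deviation of the training MSE is therefore at most $C\sqrt{d^k/n}$ \cite{ab}. Theorem~\ref{thm:approx} gives the first claim.

For the converse we use the notation of Appendix~\ref{app:conv} and ignore the padding coordinates. Let class $0$ have law $\mathcal N(0,aI)$ and class $1$ have law $\mu_T$. Put $\mathcal L_T=\nu_T/\nu_0$. We first show that
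\begin{equation}
\E_T\|\mathcal L_T\|_{\nu_0}^2\le C_M.\label{eq:chi}
\end{equation}
Take two independent copies of the spherical blocks, with inner products $g_1,\dots,g_{k-1}$. Put $\psi(g)=\frac12\log(1-g^2)$. By Mehler's formula, the left side of \eqref{eq:chi} equals
\[
\E\Big[\Big(1-a'\prod_lg_l\Big)^{-b}\prod_le^{-b[\psi(a')+\psi'(a')(g_l-a')]}\Big].
\]
For $k=1$ this is $(1+a)^b\le e^M$. Let $k\ge2$. Each $g_l$ has density at most $\sqrt b\,e^{(b-3)\psi(g_l)}$, and $\psi''\le-1$. The product of this density with the $l$th exponential factor is thus at most $C\sqrt b\,e^{-(b-3)(g_l-a')^2/2}$. Moreover,
\[
\Big(1-a'\prod_lg_l\Big)^{-b}\le\exp\Big(CM+Cab\sum_l|g_l-a'|^{k-1}\Big).
\]
For $k=2$ the resulting Gaussian integral is bounded because $a^2b=M$. For $k\ge3$ it is bounded because $|g_l-a'|^{k-1}\le C(g_l-a')^2$ and $a\to0$. This proves \eqref{eq:chi}.

The good matrices with $\|\mathcal L_T\|_{\nu_0}^2\le2C_M$ have Gaussian measure at least $1/4$. A ball of radius $b^{k/2}/4$ in $\R^{b^k}$ has Gaussian measure at most $e^{-cb^k}$. We can therefore select at least $e^{cb^k}/4$ such matrices at mutual distance at least $b^{k/2}/4$. If $M$ is large, \eqref{eq:sep} and Lemma~\ref{lem:two}(b) give $\|\mathcal L_T-\mathcal L_{T'}\|_{L^1(\nu_0)}\ge1$ for any two of them.

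The regression functions $\eta_T=\mathcal L_T/(1+\mathcal L_T)$ satisfy $|\mathcal L_T-\mathcal L_{T'}|=(1+\mathcal L_T)(1+\mathcal L_{T'})|\eta_T-\eta_{T'}|$. Splitting according to whether both likelihood ratios are at most $z$ gives
\[
1\le(1+z)^2\|\eta_T-\eta_{T'}\|_{\nu_0}+4C_M/z .
\]
With $z=8C_M$, the $\eta_T$ are separated by a constant in $L^2(\nu_0)$.

Finally, $\KL(\nu_T^{\otimes n}\|\nu_0^{\otimes n})\le n\log(2C_M)$. By Fano's inequality, if $n\le cd^k$, then for some selected $T$ the output $\hat h$ of the learning rule satisfies $\|\hat h-\eta_T\|_{\nu_0}\ge c$ with probability at least $1/2$. Its excess MSE is at least $\frac12\|\hat h-\eta_T\|_{\nu_0}^2$.\qed

\end{document}
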